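# Limits of the System Level Approach for Discrete-Time Polynomial Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear system level synthesis designs a controller by solving, exactly or approximately, an operator equation for the closed-loop map. We determine when this can give global stability for single-input polynomial plants in strict-feedback form, with an additive disturbance in every state equation. All of these plants are feedback linearizable. Yet for $1\le p<\infty$, the equation has an $\ell_p$-stable solution if and only if the linearizing change of coordinates is, up to a linear map, the exponential of a commutative, associative, nilpotent algebra. If this condition fails, then for every noise level there is an initial state from which every causal controller can be made to diverge doubly exponentially, by disturbances that stay below that level and decay doubly exponentially. If it holds and the change of coordinates is nonlinear, the best worst-case response to disturbances of large $\ell_p$ norm $\rho$ is $\exp(\Theta(\rho^p))$. The same test, applied in one more dimension, decides whether any controller also tolerates sensor and actuator noise.

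## I. Introduction

Strict-feedback systems are a standard setting for constructive nonlinear control. In continuous time, backstepping stabilizes them globally in the presence of additive disturbances, however fast the nonlinearities grow [1]. In discrete time their nominal stabilization is even easier, since a change of coordinates turns them into a chain of delays. The effect of disturbances is less well understood.

Ho [2] gave a general framework for this question. The achievable maps from disturbances to states and inputs are the solutions of an operator equation, and each is realized by a *system level* (SL) controller. Approximate solutions also stabilize if their residual has gain below one. The global robustness theorem of [2] assumes an incrementally finite-gain plant, and the version in [3] assumes uniform continuity. A polynomial plant meets either assumption only if it is affine. Conger et al. [4] solve the operator equation for fully actuated polynomial plants and leave underactuated plants open. The neural parametrizations surveyed in [5] start from a plant that has already been stabilized.

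Several limitations of feedback are known. Karafyllis and Krstic study how input delays reduce robustness [6], and bound the disturbance gain of any stabilizer from below [7]. Freeman [8] constructed a stabilizable continuous-time plant for which small sensor errors obstruct global stabilization. Guo [9] found a critical growth exponent for discrete-time plants with an unknown parameter; see [10] for a recent development. In the positive direction, Angeli [11] showed that global asymptotic stability of a continuous discrete-time system implies integral input-to-state stability with *some* gain, which need not be a power. We know of no earlier necessary and sufficient condition for $\ell_p$-stabilization of polynomial strict-feedback plants.

We give such a condition. The plant is known exactly, and the controller may be discontinuous, time-varying and of unlimited memory. The condition is not a bound on the growth rate. It says that disturbances must act affinely in the linearizing coordinates. We draw two conclusions about how far the results of [2] can be extended on this class:

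1. A stable exact solution, or a stable approximate solution with residual gain below one, exists precisely under this condition. The deadbeat controller then has the best possible growth of the disturbance response, up to a constant in the exponent.
2. If finite-gain stability is relaxed to $\ell_p$-stability with $p<\infty$, the incremental assumption on the plant can be replaced by the same condition in one more dimension. Without that condition, no controller is internally stable.

The main work is the lower bound, proved in Appendix I.

## II. Preliminaries and Notation

Bold letters denote sequences and operators, $|\cdot|$ is a norm on $\mathbb R^n$, and $\|\cdot\|_p$ is the corresponding sequence norm. A causal operator is *$\ell_p$-stable* if it maps $\ell_p$ into $\ell_p$.

Subscripts on signals denote time. Subscripts on the polynomial variables $\xi,\zeta\in\mathbb R^n$ denote coordinates. We write $e_i$ for the standard basis, $\partial_b$ for the derivative in direction $b$, and $\partial_i=\partial_{e_i}$. The positive constants $c,C,D$ may change from line to line and never depend on the controller.

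### A. Plants and Closed-Loop Maps

Throughout, the plant is

$$x_t=f(x_{t-1},u_{t-1})+w_t,\qquad x_0=w_0,\tag{1}$$

with $x_t,w_t\in\mathbb R^n$, $u_t\in\mathbb R$, and

$$f_i(\xi,\xi_{n+1})=\xi_{i+1}+g_i(\xi_1,\dots,\xi_i),\qquad 1\le i\le n.\tag{2}$$

The $g_i$ are real polynomials with $g_i(0)=0$.

Write (1) as $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w$. A causal controller $\mathbf u=\mathbf K(\mathbf x)$ induces a *closed-loop map* (CLM) $\mathbf\Psi=(\mathbf\Psi^x,\mathbf\Psi^u):\mathbf w\mapsto(\mathbf x,\mathbf u)$. By [2, Theorem III.3], the CLMs are exactly the causal solutions of

$$\mathbf\Psi^x=\mathbf F(\mathbf\Psi)+\mathbf I,\tag{3}$$

and the controller is recovered as $\mathbf K=\mathbf\Psi^u(\mathbf\Psi^x)^{-1}$. For any causal $\mathbf\Psi$ with $\mathbf\Psi^x-\mathbf I$ strictly causal, the *residual* is $\mathbf\Delta=\mathbf F(\mathbf\Psi)+\mathbf I-\mathbf\Psi^x$.

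### B. Linearizing Coordinates

Set $\phi_1=\xi_1$ and $\phi_{i+1}=\phi_i\circ f$ for $1\le i\le n$. By induction,

$$\phi_i=\xi_i+h_i(\xi_1,\dots,\xi_{i-1}),\qquad h_i(0)=0.$$

Call a polynomial map of this form *triangular*. Its inverse is also triangular. The *linearizing map* is $\phi=(\phi_1,\dots,\phi_n)$, and the *extended linearizing map* is $\phi^+=(\phi_1,\dots,\phi_{n+1})$. With $S\zeta=(\zeta_2,\dots,\zeta_n,0)$, we have

$$\phi(f(\xi,u))=S\phi(\xi)+(u+h_{n+1}(\xi))e_n.\tag{4}$$

Without disturbances, the *deadbeat controller* $u_t=-h_{n+1}(x_t)$ therefore brings every state to zero in $n$ steps. We denote its CLM by $\mathbf\Psi_0$ and write $z_t=\phi(x_t)$.

## III. Stable Closed-Loop Maps and Exponential Coordinates

**Definition III.1.** A triangular map $\phi$ is *exponential* if every $\partial_j\phi_i$ is a linear combination of $1,\phi_1,\dots,\phi_n$.

This can be checked by linear algebra on the coefficients. Since $\partial_j\phi_i$ involves only $\xi_1,\dots,\xi_{i-1}$, only $1,\phi_1,\dots,\phi_{i-1}$ can occur in the combination.

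The next proposition explains the name. It is a form of the known correspondence between commutative algebras and abelian simply transitive groups of affine maps [12].

**Proposition III.1.** A triangular map $\phi$, with Jacobian $L$ at the origin, is exponential if and only if there is a commutative, associative, nilpotent bilinear product $*$ on $\mathbb R^n$ such that

$$\phi(\xi)=\sum_{m\ge1}\frac{(L\xi)^{*m}}{m!}.\tag{5}$$

In that case $(a*b)_k$ depends only on the first $k-1$ coordinates of $a$ and $b$, and

$$\phi(\xi+\eta)=\phi(\xi)+\phi(\eta)+\phi(\xi)*\phi(\eta).\tag{6}$$

*Proof.* Replacing $\phi$ by $\phi\circ L^{-1}$, assume $L=I$. If $\phi$ is exponential, then $\partial_b\phi=b+b*\phi$ defines a bilinear product, and

$$\partial_a\partial_b\phi=b*a+b*(a*\phi).$$

The left side is symmetric in $a,b$, and $\phi$ is onto. Hence $a*b=b*a$ and $b*(a*\zeta)=a*(b*\zeta)$, which together give associativity. Since $a*b=\partial_a\partial_b\phi(0)$, triangularity gives the statement about coordinates, and thus nilpotency.

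The curve $y(s)=\phi(s\xi)$ solves $y'=\xi+\xi*y$ with $y(0)=0$. This gives (5), and (6) is the addition law of the exponential series. The converse follows by differentiating (5). ∎

Our main result says that this condition decides solvability.

**Theorem III.2.** For a plant (1)–(2) and any $1\le p<\infty$, the following are equivalent.

- **(a)** The CLM equation (3) has an $\ell_p$-stable solution.
- **(b)** Some $\ell_p$-stable $\mathbf\Psi$, with $\mathbf\Psi^x-\mathbf I$ strictly causal, has a residual satisfying $\|\mathbf\Delta(\mathbf a)\|_p\le\gamma\|\mathbf a\|_p+\beta$ on $\ell_p$, with $0\le\gamma<1$ and $\beta<\infty$.
- **(c)** For some causal controller and some $\varepsilon>0$, the state is bounded for every $x_0$ and every disturbance with $|w_t|\le\varepsilon$ for $t\ge1$.
- **(d)** The linearizing map $\phi$ is exponential.

When they hold, the deadbeat controller achieves (a) and (c).

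*Proof.* See Appendix II. ∎

The necessity of (d) comes from a stronger statement.

**Theorem III.3.** Consider a plant (1)–(2) for which $\phi$ is not exponential.

1. There is $\kappa>1$ such that for every $\varepsilon>0$ there is an initial state with the following property. For every causal controller, some disturbance with $|w_t|\le\varepsilon\exp(-\kappa^t)$ for $t\ge1$ produces
$$\max_{s\le t}|x_s|\ge\exp(\kappa^t)\qquad\text{for all large }t.$$
2. If $w_1,w_2,\dots$ are i.i.d. Gaussian with nonsingular covariance, then for every initial state and every Borel measurable causal controller,
$$\frac1N\sum_{t=1}^N\log(1+|x_t|)\longrightarrow\infty\qquad\text{almost surely.}$$

*Proof.* See Appendix I. ∎

The difficulty is that a nonlinear sensitivity to disturbances need not be large along a trajectory. A controller could keep a product such as $\zeta_1\zeta_2$ small by keeping every second sample small, or it could balance one monomial against another. The proof uses the commutativity of $*$ to exclude all such strategies.

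We can also quantify what is achievable. Define the optimal worst-case response

$$\Gamma_p(\rho)=\inf_{\mathbf K\ \mathrm{causal}}\ \sup_{\|\mathbf w\|_p\le\rho}\|\mathbf x\|_p.$$

**Theorem III.4.** For a plant (1)–(2), a fixed $1\le p<\infty$, and all sufficiently large $\rho$:

| Linearizing map | $\Gamma_p(\rho)$ | $\Gamma_\infty(\rho)$ |
|---|---|---|
| linear | $\Theta(\rho)$ | $\Theta(\rho)$ |
| exponential and nonlinear | $\exp(\Theta(\rho^p))$ | $\infty$ |
| not exponential | $\infty$ | $\infty$ |

The deadbeat controller attains the upper bounds.

*Proof.* See Appendix II. ∎

In particular, a finite-gain CLM can exist only if $\phi$ is linear.

**Remark III.1.** These obstructions are global. In Theorem III.3(1), the initial state may grow as $\varepsilon$ decreases. There is no conflict with the local small-gain results of [2].

## IV. Robust Stability of the Closed Loop

Following [2], add sensor noise $\mathbf v$ and actuator noise $\mathbf d$:

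$$\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w,\qquad \mathbf u=\mathbf K(\mathbf x+\mathbf v)+\mathbf d.\tag{7}$$

The SL implementation of a CLM $\mathbf\Psi$ has internal state $\hat{\mathbf w}=(\mathbf\Psi^x)^{-1}(\mathbf x+\mathbf v)$ and applies $\mathbf u=\mathbf\Psi^u(\hat{\mathbf w})+\mathbf d$.

**Theorem IV.1.** Consider a plant (1)–(2) and let $1\le p<\infty$.

1. If $\phi^+$ is exponential, the SL implementation of $\mathbf\Psi_0$ makes the map $(\mathbf w,\mathbf d,\mathbf v)\mapsto(\mathbf x,\mathbf u,\hat{\mathbf w})$ $\ell_p$-stable.
2. Otherwise, for every causal $\mathbf K$ there are doubly exponentially decaying $\mathbf w,\mathbf d,\mathbf v$ for which the state of (7) is unbounded.

*Proof.* See Appendix II. ∎

**Remark IV.1.** The plant $x_t=x_{t-1}^3+u_{t-1}+w_t$ has an $\ell_p$-stable CLM with $\mathbf\Psi^x=\mathbf I$ and zero residual. By part 2, no controller stabilizes it internally. A stable CLM alone therefore does not ensure an internally stable implementation.

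## V. Applications to Particular Plants

### A. Matched Nonlinearities

If $g_1,\dots,g_{n-1}$ are linear, then $\phi$ is linear and $\phi_{n+1}$ equals $g_n$ plus a linear function. A stable CLM always exists, but stability of (7) is achievable exactly when $\deg g_n\le2$. This excludes the Euler discretizations of the forced Duffing and Van der Pol oscillators at every step size.

### B. A Nonlinearity Behind a Chain of Delays

Let $g_1=g$ and $g_2=\dots=g_n=0$. Then

$$\partial_1\phi_2=g'(\phi_1),\qquad \partial_1\phi_3=g'(\phi_1)\,g'(\phi_2).$$

For $p<\infty$, an $\ell_p$-stable CLM always exists if $n=1$. If $n=2$, it exists exactly when $\deg g\le2$. If $n\ge3$, it exists exactly when $g$ is linear.

### C. Degree Does Not Decide Stabilizability

For $\alpha\in\mathbb R$, consider

$$f_1=\xi_2+\tfrac12\xi_1^2,\qquad f_2=\xi_3+\xi_1\xi_2+\alpha\xi_1^3-\tfrac12\left(\xi_2+\tfrac12\xi_1^2\right)^2,\qquad f_3=u.$$

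Here $\phi_2=\xi_2+\frac12\xi_1^2$ and $\phi_3=\xi_3+\xi_1\xi_2+\alpha\xi_1^3$. The only derivative that can violate Definition III.1 is

$$\partial_1\phi_3=\phi_2+\left(3\alpha-\tfrac12\right)\phi_1^2.$$

This quartic plant thus has an $\ell_p$-stable CLM, for $p<\infty$, if and only if $\alpha=1/6$.

More generally, every triangular $\phi^+$ belongs to the plant $f=\phi^{-1}(\phi_2,\dots,\phi_{n+1})$. Define one by

$$1+\sum_{k=1}^{n+1}\phi_ks^k=\exp\Big(\sum_{k=1}^{n+1}\xi_ks^k\Big)\pmod{s^{n+2}}.$$

Then $\partial_j\phi_k=\phi_{k-j}$ for $j<k$, so $\phi^+$ is exponential. The deadbeat feedback has degree $n+1$ and still tolerates arbitrary $\ell_p$ noise in all three channels.

## VI. Future Work and Outlook

The lower bound uses a single input, the triangular structure, and disturbances in all state equations. We do not know the corresponding classification for several inputs, for non-triangular linearizing maps, or for disturbances confined to a subspace. The best constant in the exponent of Theorem III.4 also remains to be found.

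## VII. Conclusion

For polynomial strict-feedback plants and $p<\infty$, the CLM equation has an $\ell_p$-stable solution exactly when the linearizing map is exponential. Approximate solutions with residual gain below one do not enlarge this class. An internally stable implementation exists exactly when the extended map is exponential. On the stabilizable side of each boundary an SL controller succeeds, and on the other side every causal controller fails.

## References

[1] R. A. Freeman and P. V. Kokotović, *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[2] D. Ho, "A system level approach to discrete-time nonlinear systems," *American Control Conference*, 2020. arXiv:2004.08004.

[3] J. Yu and D. Ho, "Achieving performance and safety in large scale systems with saturation using a nonlinear system level synthesis approach," *American Control Conference*, 2020. arXiv:2006.12766.

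[4] L. Conger, J. S. Li, E. Mazumdar, and S. L. Brunton, "Nonlinear system level synthesis for polynomial dynamical systems," arXiv:2205.02187.

[5] L. Furieri, S. Han, A. Martin, J. Yu, and J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216.

[6] I. Karafyllis and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays," arXiv:1212.0767.

[7] I. Karafyllis and M. Krstic, "Disturbance attenuation limitations for systems with input delays," *IEEE Conference on Decision and Control*, 2015.

[8] R. A. Freeman, "Global internal stabilizability does not imply global external stabilizability for small sensor disturbances," *IEEE Trans. Automat. Control*, vol. 40, 1995.

[9] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[10] Z. Liu, "A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain," arXiv:2610.26665.

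[11] D. Angeli, "Intrinsic robustness of global asymptotic stability," *Systems Control Lett.*, vol. 38, 1999.

[12] A. Caranti, F. Dalla Volta, and M. Sala, "Abelian regular subgroups of the affine group and radical rings," *Publ. Math. Debrecen*, vol. 69, 2006.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*. Springer, 1983.

[14] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[15] E. D. Sontag, "Comments on integral variants of ISS," *Systems Control Lett.*, vol. 34, 1998.

## Appendix I. Proof of Theorem III.3

We make two reductions. First, the Jacobian $L$ of $\phi$ at zero is unit lower triangular. In the coordinates $L\xi$, the plant again has the form (2), with linearizing map $\phi\circ L^{-1}$. We may therefore assume $L=I$.

Second, any initial segment of the state is the state of a plant (2) whose input is the next coordinate. We pass to the shortest segment whose linearizing map is not exponential, and call its dimension $n$. Thus $(\phi_1,\dots,\phi_{n-1})$ is exponential and $\phi$ is not. All estimates below hold for arbitrary input sequences, so they apply to this segment of the original plant.

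### A. Generic Points

For a polynomial $F$, let $\widetilde F(\xi)$ be the sum of the absolute values of its partial derivatives of all orders at $\xi$, including order zero. This is a version of Hörmander's weight [13]. If $F\ne0$ has degree at most $D$, then it has a nonzero constant derivative. Together with Taylor's formula, this gives

$$\widetilde F\ge c>0,\qquad \widetilde F(\xi+\eta)\le C(1+|\eta|)^D\,\widetilde F(\xi).\tag{8}$$

Given a finite set $\mathcal P$ of nonzero polynomials, call $\xi$ *$\Lambda$-generic* if

$$\widetilde F(\xi)\le\Lambda|F(\xi)|\qquad\text{for all }F\in\mathcal P.$$

**Lemma A.1.** The following hold with constants independent of $y\in\mathbb R^n$.

1. For $0<\varepsilon\le1$, there is $|w|\le\varepsilon$ such that $y+w$ is $C\varepsilon^{-D}$-generic.
2. If $w$ has a fixed nondegenerate Gaussian law, the probability that $|w|>\Lambda$ or that $y+w$ is not $\Lambda$-generic is at most $C\Lambda^{-c}$.

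*Proof.* The Carbery–Wright inequality [14, Theorem 8] states that a nonzero polynomial $G$ of degree at most $D$ satisfies

$$\mu\{|G|\le\delta\|G\|_{L^2(\mu)}\}\le C_D\,\delta^{1/D}$$

for every probability measure $\mu$ with a log-concave density.

For part 1, take $\mu$ uniform on the unit ball and $G(\eta)=F(y+\varepsilon\eta)$. Equivalence of norms on polynomials of degree at most $D$ gives $\|G\|_{L^2(\mu)}\ge c\varepsilon^D\widetilde F(y)$. Choose a small constant $\delta$, take a union bound over $\mathcal P$, and apply (8).

For part 2, take $\mu$ Gaussian, $\varepsilon=1$ and $\delta=\Lambda^{-1/3}$. Also discard the event $(1+|w|)^D>\Lambda^{1/3}$. Outside probability $C\Lambda^{-c}$, we get $\widetilde F(y+w)\le C\Lambda^{2/3}|F(y+w)|$ for all $F\in\mathcal P$. This suffices for large $\Lambda$, and enlarging $C$ covers the remaining values. ∎

The core of the proof is a statement about single trajectories.

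**Proposition A.2.** There are a finite set $\mathcal P$ and constants $\kappa>1$ and $C_0$, depending only on the plant, with the following property. Let $A\ge1$, $\Lambda_t=\exp(A\kappa^t)$ and $X\ge\exp(C_0A)$. Suppose that a trajectory, with arbitrary inputs, satisfies:

- $|x_0-Xe_n|\le1$;
- $|w_t|\le\Lambda_t$ for $t\ge1$;
- $x_t$ is $\Lambda_t$-generic for $t\ge0$.

Then $\log\max_{s\le t}|x_s|\ge c\kappa^{2t}$ for all large $t$.

We prove this in Subsections B–E. The set $\mathcal P$ consists of the polynomials to which genericity is applied there. They are finite in number and are determined by the plant alone.

We write $U\lesssim V$ for $U\le\Lambda^CV$. Here $C$ depends only on the plant, and $\Lambda=\Lambda_{t^*}\ge e$ for an upper bound $t^*$ on the times used in the argument.

For a polynomial $G(\zeta)$, put $[G]_t=\widetilde{G\circ\phi}(x_t)$. If $G\ne0$ involves only $\zeta_1,\dots,\zeta_m$ and $0\le s\le n-m$, then

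$$[G\circ S^s]_t\lesssim|G(z_{t+s})|.\tag{9}$$

For $s=0$ this is genericity. For $s=1$, the polynomial $G$ does not involve $\zeta_n$, so (4) gives $G(Sz_t)=G(\phi(x_{t+1}-w_{t+1}))$. Genericity and (8) then yield

$$[G\circ S]_t\lesssim|G(Sz_t)|\lesssim[G]_{t+1}.$$

Iteration proves (9).

### B. The Algebra of the First Obstruction

Choose a multi-index $\alpha\ne0$ of maximal length such that $P=\partial^\alpha\phi_n$ is not affine in $\phi$. The polynomial $P$ does not involve $\xi_n$, and its first derivatives are affine in $\phi_1,\dots,\phi_{n-1}$. Hence

$$\psi=\big(\phi_1,\dots,\phi_{n-1},\ \xi_n+P-P(0)-\nabla P(0)\cdot\xi\big)$$

is exponential, with Jacobian $I$ at zero. Let $*$ be its product. Products ignore the last coordinate of each factor, so $b*\psi=b*\phi$. Therefore

$$\partial_b\phi_m=b_m+(b*\phi)_m\quad(m<n),\qquad \partial_bP=\mathrm{const}+(b*\phi)_n.\tag{10}$$

The logarithmic series inverts (5) and gives $\xi=\psi-\sum_{m\ge2}(-1)^m\phi^{*m}/m$. Substitute this into the definition of $\psi_n$. With $\lambda(a)=a_n-\nabla P(0)\cdot a$, we obtain

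$$P=P(0)+\nabla P(0)\cdot\phi+\sum_{m\ge2}\frac{(-1)^m}{m}\lambda(\phi^{*m}).$$

Let $r\ge2$ be the degree of $P$ as a polynomial in $\phi$. Then $Q(\zeta)=\lambda(\zeta^{*r})$ is a nonzero homogeneous polynomial, and

$$|Q(\phi)|\le C|P|+C(1+|\phi|)^{r-1}.\tag{11}$$

We use the following terminology. The *first index* of a nonzero vector is the position of its first nonzero entry. The *last index* of a nonzero linear form is the position of its last nonzero coefficient. Monomials of equal degree are ordered lexicographically by their index tuples, written in nonincreasing order. The *leading monomial* is the largest one that occurs.

Let $\zeta_{i_1}\cdots\zeta_{i_r}$, with $i_1\ge\dots\ge i_r$, be the leading monomial of $Q$. If the vectors $a^{(\nu)}$ have first indices $i_\nu$, then

$$\lambda(a^{(1)}*\cdots*a^{(r)})\ne0.\tag{12}$$

Indeed, $\lambda(e_{j_1}*\cdots*e_{j_r})$ is a positive multiple of the coefficient of $\zeta_{j_1}\cdots\zeta_{j_r}$ in $Q$. The expansion of (12) contains only tuples with $j_\nu\ge i_\nu$ for all $\nu$. Every such tuple other than $(i_1,\dots,i_r)$ gives a larger monomial and contributes zero.

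Let $k$ be the smallest index such that $(e_j*\zeta)_k\not\equiv0$ for some $j\ge i_1$. It exists by (12). Fix such a $j$, and define

$$\theta(\zeta)=(e_j*\zeta)_k,\qquad i=\text{last index of }\theta,\qquad \pi=k-i.$$

Proposition III.1 gives $i_1\le j<k$ and $\pi\ge1$. We will track the quantities

$$R_t=1+|\theta(z_t)|,\qquad M_t=\max_{s\le t}(1+|z_s|).$$

Put $H=\partial_j\phi_k$. By (10), $H=\theta\circ\phi$ if $k<n$, and $\partial^\alpha H=\theta\circ\phi+\mathrm{const}$ if $k=n$. The minimality of $k$, together with (8) and genericity, now gives

$$\partial_j\phi_m=\delta_{jm}\quad(m<k),\qquad R_t\lesssim|H(x_t)|.\tag{13}$$

### C. Leading Monomials Cannot Be Cancelled

**Lemma A.3.** Fix a nonzero homogeneous polynomial $G$ of degree $q\ge1$ in $\zeta_1,\dots,\zeta_k$, with leading monomial $\zeta_{j_1}\cdots\zeta_{j_q}$, where $j_1\ge\dots\ge j_q$. After adding finitely many polynomials to $\mathcal P$, we have for $t\ge k-j_q$

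$$\prod_{\nu=1}^qR_{t-k+j_\nu}\lesssim|G(z_t)|+M_t^{q-1}.$$

*Proof.* Put $s=k-j_1$, $\tau=t-s$, $G'=G\circ S^s$ and $G''=\partial_kG'$. The polynomial $G'$ involves only $\zeta_1,\dots,\zeta_k$. By (13) and the chain rule,

$$\partial_j(G'\circ\phi)=H\cdot(G''\circ\phi)+(\partial_jG')\circ\phi.$$

Using (13) and then (9), we get

$$R_\tau|G''(z_\tau)|\lesssim[G']_\tau+M_t^{q-1}\lesssim|G(z_t)|+M_t^{q-1}.\tag{14}$$

If $q=1$, then $G''$ is a nonzero constant and we are done. Otherwise $G''$ has leading monomial $\zeta_{j_2+s}\cdots\zeta_{j_q+s}$. Induction on $q$, applied at time $\tau$, gives

$$\prod_{\nu=2}^qR_{t-k+j_\nu}\lesssim|G''(z_\tau)|+M_t^{q-2}.$$

Multiply by $R_\tau$, and use (14) and $R_\tau\le CM_t$. ∎

Taking $G=\theta$ gives

$$R_t\lesssim R_{t+\pi}\qquad(t\ge0).\tag{15}$$

So a large value of $R$ recurs within its residue class modulo $\pi$. To make $Q$ large, we need large values in several classes at once.

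### D. Passing Between Residue Classes

**Lemma A.4.** For any $t_1,\dots,t_r\ge0$, there is a single $m\in\{k,\dots,n\}$ such that

$$R_{t_\nu}\lesssim R_{t_\nu+\pi+m-i_\nu}\qquad\text{for all }\nu=1,\dots,r.$$

*Proof.* For $k\le m\le n$, the form $\theta_m=\theta\circ S^{m-i}$ has last index $m$. We first construct linear forms $\mu_m$, also of last index $m$, such that for each fixed vector $b$,

$$|\mu_m(b*z_t)|\le C+C[\theta_m]_t\lesssim R_{t+m-i}.\tag{16}$$

The second inequality follows from (9). For $m<n$, take $\mu_m=\theta_m$. By (10), $\partial_b(\theta_m\circ\phi)=\mathrm{const}+\mu_m(b*\phi)$, which gives the first inequality.

For $m=n$, let $e^\alpha$ be the $*$-product containing $\alpha_l$ copies of $e_l$ for each $l$. Define

$$\mu_n(a)=\theta_n\big((e^\alpha*a)_1,\dots,(e^\alpha*a)_{n-1},a_n\big).$$

This form has last index $n$, because $e^\alpha*a$ does not involve $a_n$. Repeated use of (10) gives $\partial^\alpha\partial_b(\theta_n\circ\phi)=\mathrm{const}+\mu_n(b*\phi)$. This proves (16).

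For $J\subseteq\{k,\dots,n\}$, let $V_J$ be the span of the forms $\zeta\mapsto\mu_m(b*\zeta)$ with $m\in J$ and $b\in\mathbb R^n$. For each pair $(J,\nu)$ such that $V_J$ contains a form of last index $i_\nu$, fix one such form in advance. Apply Lemma A.3 and (16) to it at time $t_\nu+k-i_\nu$. This gives

$$R_{t_\nu}\le\Lambda^{C_1}\max_{m\in J}R_{t_\nu+\pi+m-i_\nu}.\tag{17}$$

There are finitely many pairs, so one constant $C_1$ serves for all of them.

Now define

$$J_\nu=\{m\in\{k,\dots,n\}:\ R_{t_\nu}>\Lambda^{C_1}R_{t_\nu+\pi+m-i_\nu}\}.$$

By (17), $V_{J_\nu}$ contains no form of last index $i_\nu$. Hence no element of $V_{J_\nu}$ restricts to the coordinate function $\zeta_{i_\nu}$ on $\operatorname{span}(e_{i_\nu},\dots,e_n)$. By duality, some vector $a^{(\nu)}$ of first index $i_\nu$ is annihilated by all of $V_{J_\nu}$.

The product $a=a^{(1)}*\cdots*a^{(r)}$ is nonzero by (12). Let $m$ be its first index. Since $a^{(1)}$ has first index $i_1$ and $r\ge2$, the definition of $k$ gives $m\ge k$. Since $\mu_m$ has last index $m$, we have $\mu_m(a)\ne0$.

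For each $\nu$, commutativity and associativity allow us to write $a=b*a^{(\nu)}$. If $m\in J_\nu$, this would force $\mu_m(a)=0$. Thus $m$ lies in none of the sets $J_\nu$, as required. ∎

### E. Proof of Proposition A.2

Start from $t_1=\dots=t_r=t$ and apply Lemma A.4 successively $\pi-1$ times. We obtain an integer $0\le\sigma\le2n(\pi-1)$, the same for all $\nu$, with

$$R_t\lesssim R_{t+\sigma-(\pi-1)i_\nu}.$$

A further $i_\nu$ applications of (15) give $R_t\lesssim R_{t+\sigma+i_\nu}$.

Apply Lemma A.3 to $Q$ at time $t'=t+\sigma+k\le t+2n^2$. Since $P$ is a derivative of $\phi_n$, genericity gives $|P(x_{t'})|\le[\zeta_n]_{t'}\lesssim M_{t'}$. With (11), this yields

$$R_t^r\lesssim|Q(z_{t'})|+M_{t'}^{r-1}\lesssim M_{t'}^{r-1}.$$

Write $\chi=r/(r-1)>1$ and $\bar R_t=\max_{s\le t}R_s$. We have shown that

$$\bar R_t^{\,\chi}\le\Lambda_{t+2n^2}^C\,M_{t+2n^2}.\tag{18}$$

Next we bound $M$ in terms of $R$. For $t\ge1$, the first $n-1$ coordinates of $\psi(x_t-w_t)$ are those of $Sz_{t-1}$. By (6) for $\psi$, the first $n-1$ coordinates of $z_t$ therefore have magnitude $\lesssim M_{t-1}$. At $t=0$ they are bounded by a constant, so the same holds with $M_{-1}=1$.

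The form $\theta_n=\theta\circ S^{n-i}$ has last index $n$, and $|\theta_n(z_t)|\lesssim R_{t+n-i}$ by (9). This controls the last coordinate. Consequently $M_t\le\Lambda_{t+n}^C\max\{M_{t-1},\bar R_{t+n}\}$, and induction gives

$$M_t\le\Lambda_{t+n}^{C(t+1)}\,\bar R_{t+n}.\tag{19}$$

Put $T=2n^2+n$. Combining (18) and (19),

$$\log\bar R_{t+T}\ge\chi\log\bar R_t-CA(t+1)\kappa^{t+T}.$$

None of the constants so far depends on $\kappa$. Choose $\kappa=\chi^{1/(2T)}$ and set $Y_q=\chi^{-q}\log\bar R_{qT}$. Then

$$Y_{q+1}\ge Y_q-CA(qT+1)\chi^{-(q+1)/2}.$$

The decrements sum to at most $CA$. Since $M_0\ge cX$, inequality (19) also gives $Y_1\ge\chi^{-1}\log X-CA$. For $C_0$ large enough, $Y_q\ge1$ for all $q\ge1$.

Hence $\log\bar R_t\ge\kappa^{2t}/\chi$ for $t\ge T$. The claim follows from $R_s\le C(1+|x_s|)^D$. ∎

### F. Completion of the Proof

Write $y_t=x_t-w_t$ for $t\ge1$. This vector is determined before $w_t$ acts.

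*Part 1.* We may assume $\varepsilon\le1$. Put $\varepsilon_t=\varepsilon\exp(-\kappa^t)$. Choose $A$ so large that $C\varepsilon_t^{-D}\le\Lambda_t$ for all $t\ge0$, with the constants of Lemma A.1, and let $X=\exp(C_0A)$.

That lemma provides a $\Lambda_0$-generic point $x_0$ within distance one of $Xe_n$. This point does not depend on the controller. Given a controller, choose successively $|w_t|\le\varepsilon_t$ so that $y_t+w_t$ is $\Lambda_t$-generic. In any discarded coordinates, take the initial state and the disturbances to be zero. Proposition A.2 gives the result.

*Part 2.* Let $\mathcal F_t$ be generated by the disturbances of the original plant up to time $t$. Let $E$ be the event that the stated average tends to infinity for the retained segment. It suffices to show that $E$ has probability one.

Choose $A$ so large that the failure probabilities $C\Lambda_t^{-c}$ of Lemma A.1(2) sum to at most $1/2$, and that $\Lambda_0$ exceeds the bound of Lemma A.1(1) for $\varepsilon=1/2$. Let $X=\exp(C_0A)$. By continuity, the unit ball around $Xe_n$ contains a nonempty open set $U$ of $\Lambda_0$-generic points.

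Proposition A.2, started at time $t$, gives

$$\Pr(E\mid\mathcal F_{t-1})\ge\tfrac12\Pr(y_t+w_t\in U\mid\mathcal F_{t-1}).$$

The right side is bounded away from zero when $y_t$ ranges over a bounded set. By Lévy's zero–one law, the left side converges almost surely to the indicator of $E$. Thus $E$ holds almost surely on $\{\liminf|y_t|<\infty\}$.

On the complementary event, $E$ follows almost surely from

$$\log(1+|x_t|)\ge\log(1+|y_t|)-\log(1+|w_t|)$$

and the strong law of large numbers. ∎

## Appendix II. Proofs of Theorems III.2, III.4 and IV.1

The upper bounds use a discrete version of the familiar integral estimate for bilinear systems [15].

**Lemma B.1.** Let $q(s)=C(s+s^D)$ with $D\ge1$. Suppose that $a_t,b_t\ge0$, $a_{-1}=0$, and

$$a_t\le\left(\tfrac12+q(b_t)\right)a_{t-1}+q(b_t).$$

If $1\le p<\infty$ and $\|\mathbf b\|_p\le\rho$, then $\|\mathbf a\|_p\le C'\rho\exp(C'\rho^p)$. If $q(b_t)\le1/4$ for $t\ge1$, then $\mathbf a$ is bounded.

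*Proof.* For $C'$ large enough and all $s\ge0$,

$$\tfrac12+q(s)\le\tfrac34e^{C's^p},\qquad q(s)\le C'se^{C's^p}.$$

Hence $a_t\le C'e^{C'\rho^p}\sum_{s\le t}(3/4)^{t-s}b_s$, and Young's inequality proves the first claim. For the second, note that $a_t\le\frac34a_{t-1}+\frac14$ for $t\ge1$. ∎

Below we use the norm $|\zeta|=\sum_i2^i|\zeta_i|$, for which $|S\zeta|\le\frac12|\zeta|$. Any polynomial map $G$ with $G(0)=0$ satisfies $|G(\xi)|\le C(|\xi|+|\xi|^D)$, and so preserves $\ell_p$.

### A. Proof of Theorem III.2

*(d) implies (a) and (c).* Under the deadbeat controller, (4) and (6) give

$$z_t=Sz_{t-1}+\phi(w_t)+\phi(w_t)*Sz_{t-1},\qquad z_{-1}=0.\tag{20}$$

Apply Lemma B.1 with $a_t=|z_t|$ and $b_t=|w_t|$. Both $x_t$ and $u_t$ are polynomials in $z_t$ that vanish at zero, so the conclusions carry over to them.

*(a) or (c) implies (d).* This follows from Theorem III.3(1).

*(a) is equivalent to (b).* An exact solution has zero residual. Conversely, assume (b). Since $\mathbf\Delta$ is strictly causal, $\mathbf I-\mathbf\Delta$ has a causal inverse. The small-gain theorem [2, Appendix II] gives

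$$\|(\mathbf I-\mathbf\Delta)^{-1}\mathbf w\|_p\le\frac{\|\mathbf w\|_p+\beta}{1-\gamma}.$$

By the definition of $\mathbf\Delta$, the $\ell_p$-stable operator $\mathbf\Psi(\mathbf I-\mathbf\Delta)^{-1}$ solves (3). ∎

### B. Proof of Theorem III.4

The last row follows from Theorem III.3(1). If $\phi$ is linear, the product in (20) vanishes, and the first row follows from (20) and $x_0=w_0$. The upper bound in the second row follows from (20) and Lemma B.1.

For the remaining lower bounds, normalize $L=I$ as in Appendix I. Let $k$ be the first index with $h_k\ne0$. Then $\phi_m=\xi_m$ for $m<k$, so Definition III.1 makes $h_k$ a quadratic form. Choose $j<k$ with $\theta=\partial_jh_k\ne0$. Let $i<k$ be the last index of $\theta$, let $a\ne0$ be the corresponding coefficient, and put $\pi=k-i$.

Write $y_t=x_t-w_t$ for $t\ge1$. If the disturbance vanishes strictly between times $t$ and $t+\pi$, then (4) gives, for any inputs,

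$$\theta(y_{t+\pi})=\theta(S^\pi\phi(x_t))=a\,h_k(x_t)+(\text{a fixed linear form in }x_t).$$

The values produced by the two choices $x_t=y_t\pm We_j$ differ by $2W(a\theta(y_t)+a')$, for a constant $a'$. Take $W=4/|a|$. If $|a\theta(y_t)|\ge2|a'|$, then one of the signs gives

$$|\theta(y_{t+\pi})|\ge2|\theta(y_t)|.$$

Fix $y_0$ with $|\theta(y_0)|\ge\max\{1,2|a'/a|\}$. Set $w_0=y_0\pm We_j$, and set $w_t=\pm We_j$ at times $\pi,2\pi,\dots,(N-1)\pi$, with the signs just described. Set all other disturbances to zero. Then

$$\|\mathbf w\|_p^p\le CN,\qquad \|\mathbf w\|_\infty\le C,\qquad |x_{N\pi}|\ge c\,2^N.$$

Taking $N=\lfloor\rho^p/C\rfloor$ proves the lower bound on $\Gamma_p(\rho)$. Letting $N\to\infty$ proves that $\Gamma_\infty(\rho)=\infty$ for large $\rho$. ∎

### C. Proof of Theorem IV.1

*Part 1.* The SL implementation applies $u_t=-h_{n+1}(x_t+v_t)+d_t$. By (4),

$$\phi(f(x_t,u_t))=Sz_t+\sigma_te_n,\qquad \sigma_t=d_t+h_{n+1}(x_t)-h_{n+1}(x_t+v_t).$$

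Apply (6) for $\phi^+$ to the points $(x_t,0)$ and $(v_t,0)$. The last coordinate of the product involves only the first $n$ coordinates of its factors. Hence

$$|\sigma_t|\le|d_t|+|h_{n+1}(v_t)|+C|\phi(v_t)|\,|z_t|.$$

The map $\phi$ is also exponential, so

$$|z_{t+1}|\le(1+C|\phi(w_{t+1})|)\left(\tfrac12|z_t|+C|\sigma_t|\right)+|\phi(w_{t+1})|.$$

Lemma B.1 applies with $b_t=|w_t|+|v_{t-1}|+|d_{t-1}|$, where $v_{-1}=0$ and $d_{-1}=0$. Thus $\mathbf z$, $\mathbf x$ and $\mathbf u$ lie in $\ell_p$.

Finally, $\mathbf\Psi_0(\hat{\mathbf w})=(\mathbf x+\mathbf v,\mathbf u-\mathbf d)$. Equation (3) therefore gives

$$\hat{\mathbf w}=\mathbf x+\mathbf v-\mathbf F(\mathbf x+\mathbf v,\mathbf u-\mathbf d)\in\ell_p.$$

*Part 2.* Extend the plant to dimension $n+1$ by taking $g_{n+1}=0$. Its linearizing map is $\phi^+$.

In (7), choose $\mathbf v=-\mathbf w$. The controller then measures $0$ at time zero and $f(x_{t-1},u_{t-1})$ at each time $t\ge1$. Its command at time $t$ is therefore a function of the pairs $(x_s,u_s)$ with $s<t$.

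It follows that $(x_t,u_t)$ is the state of the extended plant under a causal controller, with disturbance $(w_t,d_t)$ for $t\ge1$. Its initial state $(w_0,K_0(0)+d_0)$ can be chosen freely. Theorem III.3(1) provides doubly exponentially decaying perturbations for which $(\mathbf x,\mathbf u)$ is unbounded. If $\mathbf x$ were bounded, the last state equation would make $\mathbf u$ bounded too. Hence $\mathbf x$ is unbounded. ∎
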